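# Short Proofs of the Facet Theorems for the Symmetric Generalized Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

*In the symmetric Generalized Traveling Salesman Problem (GTSP) the nodes of a complete graph are partitioned into clusters, and a cycle must meet every cluster. The branch-and-cut algorithm of Fischetti, Salazar González and Toth (1997) rests on seven theorems, stated for at least five clusters, on the dimensions of two polytopes and on their subtour elimination and comb facets. We give one short proof of all seven under the same assumption. No facet theorem for the ordinary Traveling Salesman Problem is used: the required facts, including the Grötschel–Padberg theorem on combs, are proved directly by reversing and inserting paths.*

---

The *Generalized Traveling Salesman Problem* (GTSP) asks for a cheapest cycle through at least one node of each of $m$ clusters. Its variant E-GTSP asks for exactly one node of each cluster. Both reduce to the *Traveling Salesman Problem* (TSP) when the clusters are singletons.

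The main structural result behind the algorithm of Fischetti et al. (1997) is that generalized subtour elimination constraints and generalized comb inequalities define facets of the GTSP polytope and, under stated conditions, of the E-GTSP polytope. It comprises their Theorems 2.1–2.7, which were proved in Fischetti et al. (1995). That proof starts from the TSP facets of Grötschel and Padberg (1979), lifts them sequentially to the GTSP polytope, and treats E-GTSP separately. Sundar and Rathinam (2015) use the same lifting scheme for several depots. Related polyhedra are studied by Bauer (1997) and Feremans et al. (2011).

The TSP case is the hardest part. Grötschel and Padberg settle it through four lifting theorems. General node-lifting methods were developed by Naddef and Rinaldi (1993) and Queyranne and Wang (1993), and Naddef and Wild (2003) obtain combs as a special case of domino inequalities.

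The proof below needs no lifting theorem and no induction on the number of nodes. It has two ingredients.

- One path reversal shows that all nodes of a tooth are interchangeable, whatever the size of the tooth. One insertion then settles combs for the TSP.
- The multiplier in the facet criterion is determined by four nodes. This carries the TSP result over to E-GTSP.

Comparing tight tours that differ by an exchange is the standard indirect method. Insertion costs and interchangeable nodes are familiar from the node-lifting papers cited above. The cycles with omitted nodes in Section 4.1 play the same role as in the lifting of Fischetti et al. (1995).

Section 1 fixes notation and Section 2 states the theorems, numbered as in Fischetti et al. (1997). Section 3 treats tours on a fixed node set, and Section 4 deduces the theorems. Section 5 restates their exact separation argument in the present notation.

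## 1. BASIC MODEL

Let $G=(N,E)$ be a complete graph on $n$ nodes, and let $C_1,\dots,C_m$ be a partition of $N$ into clusters. **Throughout, $m\ge5$.** For $S\subseteq N$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with one end in $S$. Let $\mu(S)$ be the number of clusters contained in $S$, and $\eta(S)$ the number that meet $S$. The cluster of $v$ is $C_{h(v)}$, and $W$ is the set of nodes that form singleton clusters. We write $x(F)=\sum_{e\in F}x_e$, and similarly for node vectors.

A *tour on* $V\subseteq N$ is a simple cycle with node set $V$. It is represented by its edge and node incidence vectors $(x,y)$. A *transversal* is a set containing exactly one node of each cluster. The polytope $P$ is the convex hull of the tours on sets that meet every cluster. The polytope $P^=$ is the convex hull of the tours on transversals. When dealing with $P^=$, we delete from $E$ the edges inside clusters.

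Since
$$x(\delta(v))=2y_v\qquad(v\in N),\tag{1.1}$$
every affine function on either polytope has the form $cx+\text{const}$. We call $c$ a *cost vector*. Its dimension therefore equals $|E|$ minus the dimension of the space of cost vectors that are constant on it, and the same holds for every nonempty face.

We use the usual facet criterion. Let a valid inequality have slack $f$, which is zero at some but not all vertices. It defines a facet if, for every $c$ that is constant where $f=0$, some $cx-\lambda f$ is constant on the whole polytope.

A cost vector of the form $c_{uv}=\pi_u+\pi_v$ is called a *potential*. It gives every tour on $V$ the cost $2\pi(V)$.

## 2. POLYHEDRAL RESULTS

We treat two structures together.

- A *cut* is given by a nonempty set $S\subsetneq N$. Its *parts* are the shores $S$ and $N\setminus S$. Put $ax:=x(\delta(S))$ and $\alpha:=2$.
- A *comb* consists of a handle $H$ and disjoint teeth $T_1,\dots,T_s$, with $s\ge3$ odd. Its *parts* are the sets $A_j:=T_j\cap H$ and $B_j:=T_j\setminus H$, which must be nonempty. Put $ax:=x(\delta(H))+\sum_jx(\delta(T_j))$ and $\alpha:=3s+1$.

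If a part $X$ contains a cluster, set $z_X:=1$. Otherwise choose any node $v\in X$, called the *anchor* of $X$, and set $z_X:=y_v$. The inequality to be studied is
$$ax+2\sum_{X\text{ a part}}(1-z_X)\ \ge\ \alpha.\tag{2.1}$$

For a cut with $2\le|S|\le n-2$, this is the *Generalized Subtour Elimination Constraint* (GSEC). According to the number of anchors, it reads $x(\delta(S))\ge2$, $x(\delta(S))\ge2y_i$, or $x(\delta(S))\ge2(y_i+y_j-1)$.

For a comb, (2.1) is the *generalized comb inequality*. Fischetti et al. write it as
$$x(E(H))+\sum_jx(E(T_j))+\sum_v\beta_v(1-y_v)\le|H|+\sum_j|T_j|-\frac{3s+1}{2},$$
where $\beta_v$ is the number of sets among $H,T_1,\dots,T_s$ that contain $v$, less one if $v$ is an anchor. The two forms agree because (1.1) gives $x(E(X))=y(X)-\frac12x(\delta(X))$.

### 2.1. The GTSP Polytope

**Theorem 2.1.** $\dim(P)=|E|-|W|$.

**Theorem 2.2.** *Every GSEC is valid for $P$ and defines a facet of it.*

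**Theorem 2.3.** *Every generalized comb inequality is valid for $P$ and defines a facet of it.*

### 2.2. The E-GTSP Polytope

**Theorem 2.4.** $\dim(P^=)=|E|-m$.

**Theorem 2.5.** *A GSEC with $\mu(S)=0$ or $\mu(N\setminus S)=0$ does not define a facet of $P^=$.*

**Theorem 2.6.** *Let both shores contain a cluster, and name them so that $\eta(S)\le\eta(N\setminus S)$. The GSEC defines a facet of $P^=$ if and only if one of the following holds:*

(i) $S\subseteq W$ *and* $|S|=2$;

(ii) $S=C_l\cup\{w\}$ *for some* $l$ *and some* $w\notin C_l\cup W$;

(iii) $\eta(S)\ge3$.

The naming of the shores loses nothing, since $S$ and $N\setminus S$ give the same inequality. The original statement must likewise be read up to complementation. Its two corollaries, on basic GSECs and fan inequalities, are the cases where $S$ is a union of clusters or a cluster plus one node.

**Theorem 2.7.** *A generalized comb inequality defines a facet of $P^=$ if every $A_j$ and every $B_j$ contains a cluster.*

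## 3. TOURS ON A FIXED NODE SET

Fix a cut or a comb, and a set $V$ of at least five nodes that meets every part. In this section all sets are intersected with $V$, and a tour on $V$ is *tight* if $ax=\alpha$.

**Proposition 3.1.** *Tight tours on $V$ exist. If $c$ is constant on them, then $c-\lambda a$ is a potential on $E(V)$ for some $\lambda$.*

For a cut with a one-node shore, all tours are tight and $a$ is a potential. The proposition thus includes the classical fact that *a cost vector constant on all tours on $V$ is a potential*.

For distinct nodes $u,v,q,r$, put
$$\Delta_{uv}(q):=c_{uq}-c_{vq},\qquad [uv|qr]_c:=\Delta_{uv}(q)-\Delta_{uv}(r).$$
The bracket vanishes for potentials and satisfies $[uv|qr]_c=[qr|uv]_c$. If a tour contains the path $q,u,\dots,v,r$, then reversing the portion from $u$ to $v$ lowers its cost by $[uv|qr]_c$. Hence:

**(R)** *If $c$ is constant on the tight tours, and the tour is tight both before and after the reversal, then $\Delta_{uv}(q)=\Delta_{uv}(r)$.*

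A *test quadruple* for a cut consists of distinct nodes $u,q\in S$ and $v,r\notin S$. For a comb it consists of $u\in A_j$, $v\in B_j$, $q\in A_k$, $r\in B_k$ with $j\ne k$. In both cases
$$[uv|qr]_a=-2.\tag{3.1}$$
So if $V$ contains a test quadruple, then not all tours on $V$ are tight, and the multiplier in Proposition 3.1 must be $\lambda=-\frac12[uv|qr]_c$.

Call $u$ and $v$ *parallel* if $\Delta_{uv}$ is constant on $V\setminus\{u,v\}$. Subtracting a potential does not affect this relation.

**Lemma 3.2.** *Suppose the parallel pairs in $X\subseteq V$ form a connected graph on $X$. After subtracting a potential supported on $X$, we have $c=0$ on $E(X)$, and for each $q\notin X$ the cost $c_{uq}$ is the same for all $u\in X$.*

**Proof.** Take a spanning tree of parallel pairs, and subtract a potential with $\pi_u-\pi_v=\Delta_{uv}$ on its edges. Now $c$ is invariant under transposing the two ends of any tree edge, and hence under all permutations of $X$. In particular it is constant on $E(X)$. A potential that is constant on $X$ removes this constant. ∎

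The conclusion survives the subtraction of potentials supported outside $X$, so the lemma can be applied to several disjoint sets at once.

### 3.1. Proof of Proposition 3.1 for Cuts

The tight tours are those that traverse each shore in one piece. Let $u,v\in S$, and apply (R) to a path $q,u,v,r$ of a tight tour. If $S=\{u,v\}$, any two nodes $q,r\notin S$ can occur. Otherwise any $q\in S\setminus\{u,v\}$ and any $r\notin S$ can occur. In either case $u$ and $v$ are parallel.

The same holds in the other shore. By Lemma 3.2, after subtracting a potential, $c$ is zero inside the shores and constant between them. It is then a multiple of $a$. ∎

### 3.2. Proof of Proposition 3.1 for Combs

Call a node *free* if it lies in no tooth. A *$j$-frame* is a tour on $V\setminus T_j$ built as follows. Arrange the other $s-1$ teeth in a cycle, in any order, and traverse them alternately as $A_kB_k$ and $B_kA_k$, with any order inside each part. This is possible because $s-1$ is even. Put the free nodes of $H$ at a junction between two $A$-parts, and the other free nodes at a junction between two $B$-parts, again in any order.

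The edges of a frame that do not lie within a tooth are its *links*. A link is *inner* if both ends are in $H$, and otherwise it is *outer*, with neither end in $H$. Every frame has links of both kinds. The freedom in the construction gives:

**(F)** *Let $p\in H\setminus T_j$, and suppose that $p$ is free or that $H$ has no free node. Then $p$ is joined, by a link of some $j$-frame, to any other given node of $H\setminus T_j$ that does not share a tooth with $p$. The same holds with $V\setminus H$ in place of $H$.*

In particular, the inner links of all the $j$-frames form a connected graph on $H\setminus T_j$.

A frame has $ax=3(s-1)$. Each of the following operations adds $4$, and so produces a tight tour:

(I) insert $T_j$ into a link as a single path, creating exactly two new crossings of $\delta(H)$;

(II) insert $A_j$ as a path into an inner link, and $B_j$ as a path into an outer link.

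Let $c$ be constant on the tight tours. We subtract a multiple of $a$ and potentials until $c=0$.

**Step 1: Reversal.** Fix $u\in A_j$ and $v\in B_j$, and let $pr$ be an inner link of a $j$-frame. Replace it by the path $p,A_j,B_j,r$, with $v$ last in $B_j$. This tour is of type (I), and it remains so when the portion from $u$ to $v$ is reversed. The predecessor $q$ of $u$ can be chosen to be $p$ or any node of $A_j\setminus\{u\}$, and (R) gives $\Delta_{uv}(q)=\Delta_{uv}(r)$.

Since the inner links connect $H\setminus T_j$, the function $\Delta_{uv}$ is constant on $H\setminus\{u\}$. By symmetry it is constant on $(V\setminus H)\setminus\{v\}$. Let $\kappa(u,v)$ be the first constant minus the second. For $q\in A_k$ and $r\in B_k$ with $k\ne j$,
$$\kappa(u,v)=[uv|qr]_c=[qr|uv]_c=\kappa(q,r).$$
So $\kappa$ has one value for all pairs in all teeth. By (3.1), subtracting a multiple of $a$ makes this value zero.

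Every node of $A_j$ is now parallel to every node of $B_j$. By Lemma 3.2 we may assume that $c=0$ inside each tooth, and that $c_{uq}=d_j(q)$ for all $u\in T_j$ and $q\notin T_j$. All edges between $T_j$ and $T_k$ then have a common cost $d_{jk}$.

**Step 2: Insertion.** Let $pq$ be a link of a $j$-frame, and let $e$ be a link of the other kind in the same frame. Compare the tour (II) that uses $pq$ and $e$ with a tour (I) that uses $e$. The insertions into $e$ cost the same. So the insertion into $pq$ costs nothing:
$$c_{pq}=d_j(p)+d_j(q).\tag{3.2}$$

**Step 3: Conclusion.** Given $j\ne k$, choose $p\in H\setminus(T_j\cup T_k)$, free if possible. By (F) we may apply (3.2) to a $j$-frame with $q\in A_k$, and to a $k$-frame with $q\in A_j$. This gives
$$d_k(p)=d_j(p)+d_{jk},\qquad d_j(p)=d_k(p)+d_{jk},$$
so $d_{jk}=0$.

Now let $p$ be any free node. Applying (3.2) with $q\in T_k$ on the same side of $\delta(H)$ as $p$ shows that $d_k(p)=d_j(p)$ for all $j,k$. Subtract a potential at each free node to make this common value zero. Then (3.2) gives $c_{pq}=0$ for any two free nodes on the same side.

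Only the edges joining free nodes on opposite sides remain. Tours of type (II) avoid them, so all tight tours cost $0$. Any one such edge is the only one used by a suitable tour
$$A_1B_1\ B_2A_2\ \cdots\ A_sB_s,\quad\text{free nodes outside }H,\quad\text{free nodes in }H.$$
This tour has $ax=(s+1)+2s=\alpha$, so that edge costs $0$ too. ∎

## 4. PROOFS OF THE THEOREMS

### 4.1. The GTSP Polytope

**Proof of Theorem 2.1.** A cost vector constant on $P$ is constant on the tours on $N$, so it is a potential $\pi$. For $v\notin W$, comparing tours on $N$ and on $N\setminus\{v\}$ gives $\pi_v=0$. Conversely, the potentials supported on $W$ are constant on $P$, and they form a space of dimension $|W|$. ∎

**Proof of Theorems 2.2 and 2.3.** *Validity.* A feasible cycle that misses a part $X$ has $z_X=0$. It therefore suffices to show that $ax+2k\ge\alpha$, where $k$ is the number of missed parts. For a cut this is clear.

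For a comb, charge to $T_j$ one unit for each cycle edge that lies in $\delta(T_j)$ or joins $A_j$ to $B_j$, and two units for each missed part of $T_j$. The total charge is at most $ax+2k$. If the cycle is not contained in a tooth, then $T_j$ receives

- at least $3$ if some cycle edge joins $A_j$ to $B_j$;
- at least $4$ otherwise, namely at least $2$ for each of its parts, visited or missed.

If the cycle is contained in a tooth, that tooth receives at least $2$ and every other tooth receives $4$. In both cases $ax+2k\ge3s$. The left side is even and $3s$ is odd, so $ax+2k\ge3s+1$.

*Facet property.* Let $f$ be the slack of (2.1). On tours on $N$ we have $f=ax-\alpha$. Some of these have $f=0$, but not all, since $N$ contains a test quadruple.

Let $c$ be constant on the feasible cycles with $f=0$. By Proposition 3.1, some $c-\lambda a$ is a potential. Hence, for some vector $\gamma$,
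$$cx-\lambda f=\sum_v\gamma_vy_v+\text{const}\quad\text{on }P.$$
It suffices to show that $\gamma_v=0$ for $v\notin W$. If a feasible cycle with $f=0$ omits exactly the nodes of $D$, then comparison with a tight tour on $N$ gives $\gamma(D)=0$.

Suppose first that $v\notin W$ is not an anchor. The set $N\setminus\{v\}$ meets every cluster and contains every anchor, so it meets every part. A tight tour on it has $f=0$, and thus $\gamma_v=0$.

Suppose next that $v$ is the anchor of $X$. Then $N\setminus X$ meets every cluster, contains the other anchors, and carries a tour with $ax=\alpha-2$. For a cut, any tour on it will do. For $X=A_j$, insert $B_j$ into an outer link of a $j$-frame, and argue symmetrically for $X=B_j$. This tour has $f=0$, so $\gamma(X)=0$. Since $X\cap W=\emptyset$, the previous case covers all other nodes of $X$. Hence $\gamma_v=0$. ∎

### 4.2. The E-GTSP Polytope

Here all tours are on transversals, and *tight* means that (2.1) holds with equality.

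**Proof of Theorem 2.4.** Let $c$ be constant on $P^=$, and let $u,v$ lie in one cluster. Replacing $u$ by $v$ in a tour gives $\Delta_{uv}(p)+\Delta_{uv}(q)=0$ whenever $p,q$ lie in two other, distinct clusters. Three such nodes force $\Delta_{uv}=0$. So $c_{pq}$ depends only on the clusters of $p$ and $q$.

Since $c$ is a potential on a transversal, it is a potential with $\pi$ constant on each cluster. Conversely, such potentials are constant on $P^=$, and they form a space of dimension $m$. ∎

**Proof of Theorem 2.5.** Say $\mu(S)=0$, and let $i$ be the anchor of $S$. There are nodes $p\in C_{h(i)}\setminus\{i\}$ and $q\notin C_{h(i)}$ on opposite shores. Indeed, if $S\subseteq C_{h(i)}$, take $p\in S\setminus\{i\}$ and any $q\notin C_{h(i)}$. Otherwise take $q\in S\setminus C_{h(i)}$ and $p\in C_{h(i)}\setminus S$.

A tour through $p$ and $q$ misses $i$ and crosses the cut, so it is not tight. Some such tours use the edge $pq$ and some do not. The face of the GSEC is therefore strictly contained in the proper face $x_{pq}=0$. ∎

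In the two remaining theorems every part contains a cluster. So (2.1) reads $ax\ge\alpha$, and every transversal meets every part. Let $c$ have the constant value $c_0$ on the tight tours.

Call a transversal $V$ *good* if it contains a test quadruple, and in that case let $\lambda_V$ be its multiplier in Proposition 3.1. By (3.1), *transversals that share a test quadruple have the same multiplier*. A transversal that is not good has a single node on one shore of a cut, and all tours on it are tight.

**Lemma 4.1.** *Suppose that a good transversal exists and that, for every such $c$, all the $\lambda_V$ have a common value $\lambda$. Then $ax\ge\alpha$ defines a facet of $P^=$.*

**Proof.** A good transversal carries both tight and nontight tours. On each transversal, good or not, $c-\lambda a$ is constant on the tours. Evaluating it on a tight tour shows that this constant is $c_0-\lambda\alpha$. So $c-\lambda a$ is constant on $P^=$. ∎

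**Proof of Theorem 2.7.** All transversals are good. Two that differ in one node agree on at least two teeth, and so share a test quadruple. Any two transversals are connected by such changes. Lemma 4.1 applies. ∎

**Proof of Theorem 2.6.** *Sufficiency of (i) and (iii).* Under (i) every transversal is good. Under (iii) we obtain a good one from a cluster inside each shore, a third cluster meeting $S$, and a fourth meeting $N\setminus S$.

A *move* takes a good transversal $V$ and a node of $V$ whose shore holds at least three nodes of $V$, and replaces that node by another from its cluster. A move preserves a test quadruple, and hence the multiplier. By Lemma 4.1 it suffices to transform any good $V$ into any good $V^*$ by moves.

Make moves that replace a node by the corresponding node of $V^*$ for as long as possible. Suppose that we stop at $V\ne V^*$. As $m\ge5$, all of $V\setminus V^*$ then lies on a single shore, which holds exactly two nodes $p,p'$ of $V$. Under (i) this is impossible, since that shore would be $S\subseteq W$.

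Under (iii) the shores play symmetric roles, so say $V\cap S=\{p,p'\}$. Since $V^*$ is good and contains $V\setminus S$, its nodes in the clusters of $p$ and $p'$ lie in $S$. Some third cluster meets $S$. Move its node into $S$, replace $p$ and $p'$ as needed by the nodes of $V^*$, and undo the first move. Each step is a move, and we reach $V^*$.

*Sufficiency of (ii).* All tours that avoid $w$ are tight. Apply the proof of Theorem 2.4 to $N\setminus\{w\}$. After subtracting a potential that is constant on clusters, $c$ vanishes on all edges not incident with $w$, and $c_0=0$.

Tours containing a path $u,w,q$ with $u\in C_l$ are tight. They give $c_{uw}+c_{wq}=0$ for all $u\in C_l$ and $q\notin C_l\cup C_{h(w)}$, which determines $c$ up to a scalar. So the cost vectors constant on the face form a space of dimension at most $m+1$. The face is proper, because transversals through $w$ are good. By Theorem 2.4 it is a facet.

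*Necessity.* Suppose that (i)–(iii) all fail. If $\eta(S)=1$, then $S$ is a cluster and every tour is tight. Otherwise $S=C_l\cup D$ with $D$ contained in another cluster. We may assume $|D|\ge2$: if $D=\{w\}$, then $w\in W$ and $|C_l|\ge2$, and we interchange the two clusters.

A tour is nontight exactly when it visits a node of $D$ that is not adjacent, on the tour, to its node in $C_l$. Fix distinct $w,w'\in D$. The face for $S$ is then contained in the face for $C_l\cup\{w\}$. A nontight tour through $w'$ shows that the containment is strict, and one through $w$ shows that the larger face is proper. So the face for $S$ is not a facet. ∎

## 5. SEPARATION ALGORITHMS

The form (2.1) also shortens the description of the exact separation method of Fischetti et al. (1997, Section 3.1). The argument is theirs.

**Proposition 5.1.** *Let $(x^*,y^*)\in[0,1]^{E\cup N}$ satisfy (1.1) and $y^*_v=1$ for $v\in W$. A most violated GSEC, if one is violated, can be found with $O(mn)$ maximum flow computations. If some $y^*_v=1$, then $n+m-2$ computations suffice.*

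**Proof.** Call the singletons and the clusters *terminals*, with weights $\omega(\{v\})=y_v^*$ and $\omega(C_h)=1$. Let $\rho(X)$ be the largest weight of a terminal contained in $X$. With the best choice of anchors, the GSEC for $S$ is violated by
$$2\big(\rho(S)+\rho(N\setminus S)-1\big)-x^*(\delta(S)).$$
By (1.1), this is nonpositive when a shore is a single node. So we need only maximize, over disjoint terminals $R,R'$, the quantity $2(\omega(R)+\omega(R')-1)$ minus the capacity of a minimum cut separating them. Each pair takes one flow computation.

Let $t$ maximize $y^*$. On the shore containing $t$, the value of $\rho$ is attained by $\{t\}$ or by a cluster, so $m+1$ choices of $R$ suffice. If $y_t^*=1$, it is attained by $\{t\}$, and at most $n+m-2$ terminals are disjoint from $\{t\}$. ∎
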